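\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\crr}{\mathcal{R}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{On the Exact List-Decoding Threshold\\ of Random Sum-Rank Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the rate at which a random sum-rank metric code stops being list-decodable with a given list size $L$. We fix $\F$ and $L$, let the $m\times\eta$ blocks grow with $\eta/m\to b\in(0,1]$, and allow any number $\ell$ of blocks, so the rank metric is included. We show that $L+1$ uniformly random words lie in a common ball of relative radius $\rho$ with probability $q^{-(\Phi+o(1))m\eta\ell}$. Here $\Phi$ is an explicit function of $L$, $\rho$ and $b$ that depends on neither $q$ nor $\ell$. It follows that random general codes have threshold rate $\Phi/(L+1)$. The error fraction that they tolerate at positive rate is a staircase in $b$, with infinitely many steps when $L\ge3$. Random $\F$-linear codes fail above rate $\Phi/L$, and we show that this is sharp for $L\le2$. Unlike in the Hamming metric, uniformly random codes need not be optimal at vanishing rate: for $L\ge2$ and $1/L<b<1/(L-1)$, block-diagonal codes tolerate more errors. For $L=2$ we prove a matching converse for all codes. The supremum of the error fractions tolerated at positive rate is then exactly $\min\{2/3,\,1/3+1/(6b)\}$.
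\end{abstract}

\section{Introduction}
In \textit{list decoding} \cite{Eli57,Woz58}, the decoder returns every codeword near the received word. A code is judged by its \textit{rate} $R$, the \textit{error fraction} $\rho$ that it tolerates, and the \textit{list size} $L$ that it needs.

In the sum-rank metric \cite{NU10}, a word consists of $\ell$ matrices of size $m\times\eta$, and its weight is the sum of their ranks. Liu, Baumeister and Wachter-Zeh \cite{LBW25} showed that for large blocks the list-decoding capacity is $(1-\rho)(1-b\rho)$, where $b=\eta/m$, and studied random codes at distance $\epsilon$ from it with lists of size $O(1/\epsilon)$. They remarked that this capacity is the same as for a single block. We ask what becomes of this remark when $L$ is fixed. \textit{How do the shape and the number of the blocks affect the errors that a random code can correct with lists of size $L$?} The number of blocks turns out to be irrelevant for random general codes. The shape matters in a way that the capacity formula does not suggest.

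\subsection{Related Works}
The closest earlier results fall into three groups.
\begin{enumerate}
\item Hamming metric codes. Threshold rates of random general and random linear codes were characterized in \cite{GMRSW22,MRRSW20}, and evaluated for short lists in \cite{GMRSW22,RY24}. The list size of random linear codes near capacity was recently found up to an additive constant \cite{Sil26,YZ26a}. The largest error fraction compatible with positive rate, called the \textit{Plotkin point}, is known for every $L$ and is attained by uniformly random codes \cite{Bli86,RYZ22}. These works use a fixed alphabet and do not cover growing blocks.
\item Rank and sum-rank metric codes. The capacity and the list size $O(1/\epsilon)$ are treated in \cite{Din15,GR18,LBW25}. Li and Wootters \cite{LW21} sharpened the constant for binary linear rank metric codes. For random general codes, a union bound over centers and lists gives list-decodability when
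\begin{equation}\label{eq:union}
R<(1-\rho)(1-b\rho)-\frac1{L+1}.
\end{equation}
All codes asymptotically obey the generalized Singleton bound $\rho\le\frac{L}{L+1}(1-R)$ \cite{ST20}. Random Gabidulin codes attain it in a regime where $b\to0$ \cite{GXYZ24}; see also \cite{YZ26b}. For $b>0$ and $L\ge2$, we know of no earlier determination of the threshold rate over the whole range of $\rho$, or of the Plotkin point.
\item Systems of subspaces. Schofield \cite{Sch92} described the subrepresentations of general quiver representations over algebraically closed fields, and his theory suggested our formula for $\Phi$. Reineke \cite{Rei24} applied it to dimension expanders. Jezernik and Reineke \cite{JR26} transferred that application to finite fields by counting subrepresentations. Our Lemma \ref{lem:extract} adapts the reflection functors of \cite{BGP73}. Up to scaling, the set $\Sigma$ below is the set of scalars that are sums of $L+1$ orthogonal projections \cite{KRS02}. Our proofs do not rely on these results.
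\end{enumerate}

\subsection{Contributions and Organization}
Section \ref{sec:pre} fixes the notation and the limit: $q$ and $L$ are constant, $\eta\to\infty$, $\eta/m\to b\in(0,1]$, and $\ell$ is arbitrary. Section \ref{sec:sys} introduces subspace systems and the exponent $\Phi$. The proofs for these two sections are in the Appendix.

Section \ref{sec:main} contains the main results. Theorem \ref{th:exp} gives the exact exponent of the probability that $L+1$ random words lie in one ball. Theorem \ref{th:gen} deduces that random general codes have threshold rate $\Phi/(L+1)$. This improves on \eqref{eq:union} precisely on a chain of rectangles in the $(\rho,b\rho)$-plane. For example, when $L=2$ and $b=1/2$, the bound \eqref{eq:union} gives positive rate only for $\rho<0.543$, while the true limit is $2/3$. Corollary \ref{cor:stair} describes this limit for all $L$ and $b$. Theorem \ref{th:lin} treats random linear codes, with a sharp result for $L\le2$ and an upper bound for larger $L$.

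We then turn to arbitrary codes. Theorem \ref{th:diag} shows that for every $L\ge2$ there are shapes on which block-diagonal codes beat uniformly random codes. Theorem \ref{th:two} improves the generalized Singleton bound for $L=2$ when $b(1-R)>1/2$, and determines the Plotkin point for $L=2$. Section \ref{sec:end} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}
Throughout, the prime power $q$ and the integer $L\ge1$ are fixed, and $k:=L+1$. We put $\cm:=\F^{m\times\eta}$, $n:=\eta\ell$ and $N:=mn$. Bold letters denote elements of $\cm^\ell$, and $\cu\le\cv$ means that $\cu$ is a subspace of $\cv$. We write $x_+:=\max\{x,0\}$. Entropy is taken to base $q$.

Unless stated otherwise, asymptotic notation refers to
\[
\eta\to\infty,\qquad \eta/m\to b\in(0,1],\qquad \ell=\ell(\eta)\ge1\text{ arbitrary},
\]
with $\rho,R\in(0,1)$ fixed. \textit{With high probability} means with probability $1-o(1)$.

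\begin{de}[Sum-Rank Metric Codes]
The \textit{distance} between two words of $\cm^\ell$ is the sum of the ranks of the $\ell$ blocks of their difference. A tuple of words is \textit{clustered} if its entries lie in a common ball of radius $\rho n$. A code $\cc\subseteq\cm^\ell$ has \textit{rate} $\log_q|\cc|/N$. It is \textit{$(\rho,L)$-list-decodable} if no $k$ distinct codewords are clustered.
\end{de}

\begin{de}[Random Codes \cite{LBW25}]
A \textit{random general code} of rate $R$ contains each word independently with probability $q^{(R-1)N}$. A \textit{random linear code} of rate $R$ is a uniformly random $\F$-subspace of dimension $\lfloor RN\rfloor$.
\end{de}

\begin{de}[Plotkin Point]
The \textit{Plotkin point} $\rho^*_L(b)$ is the supremum of those $\rho$ for which, for some $R>0$ and all large $\eta$, there is a $(\rho,L)$-list-decodable code of rate at least $R$.
\end{de}

Our bounds on $\rho_L^*(b)$ hold for every $q$ and every choice of $\ell(\eta)$, so we omit both from the notation. For a tuple $C=(C_1,\dots,C_k)$ of $m\times\eta$ matrices, we put
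\[
\Delta(C):=\min_Y\sum_{i=1}^k\rk(C_i-Y),\qquad
\cn(C):=\Big\{(x_i)\in(\F^\eta)^k:\ \sum_ix_i=0,\ \sum_iC_ix_i=0\Big\}.
\]
For a tuple of words, $\Delta$ denotes the sum of its values on the $\ell$ blocks. A clustered tuple has $\Delta\le k\rho n$.

\begin{lemma}[Standard Counts]\label{lem:count}\leavevmode
\begin{enumerate}
\item The number $\gb{D}{d}$ of $d$-dimensional subspaces of $\F^D$ lies between $q^{d(D-d)}$ and $4q^{d(D-d)}$.
\item For $r\le\min\{m,\eta\}$, the number of matrices of rank $r$ in $\cm$ is within a factor $4$ of $q^{m\eta-(m-r)(\eta-r)}$.
\item For $x\in(0,1)$, a ball of radius $xn$ contains at most $q^{(1-(1-x)(1-bx)+o(1))N}$ words.
\end{enumerate}
\end{lemma}

\section{Subspace Systems and Their Properties}\label{sec:sys}
Replacing matrices by their graphs turns rank distances into dimensions of intersections. This leads to the following notion.

\begin{de}[Subspace System]
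A \textit{system} is a finite-dimensional space $\cv$ with subspaces $\cv_1,\dots,\cv_k$. For $\cw\le\cv$, let $\cw^\perp$ be its annihilator in the dual space, and put
\[
f(\cw):=\frac1k\sum_i\dim(\cw\cap\cv_i),\qquad f^\perp(\cw^\perp):=\frac1k\sum_i\dim(\cw^\perp\cap\cv_i^\perp).
\]
The \textit{density} of the system is $f(\cv)/\dim\cv$.
\end{de}

The dimension formula gives
\begin{equation}\label{eq:dual}
f^\perp(\cw^\perp)=\dim\cw^\perp-f(\cv)+f(\cw).
\end{equation}
Certain densities play a special role.

\begin{de}[Stable Densities]
Let $t_0:=0$ and $t_{j+1}:=1/(k(1-t_j))$. For $k=2$ and $k=3$, the sequence stops on reaching $1$, and we put $\Sigma:=\{0,\frac12,1\}$ and $\Sigma:=\{0,\frac13,\frac12,\frac23,1\}$, respectively. For $k\ge4$, it increases to $t_\infty:=\frac12(1-\sqrt{1-4/k})$, and we put
\[
\Sigma:=\{t_0,t_1,\dots\}\cup[t_\infty,1-t_\infty]\cup\{1-t_0,1-t_1,\dots\}.
\]
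A \textit{gap} is a component of $[0,1]\setminus\Sigma$.
\end{de}

The gaps are the intervals $(t_j,t_{j+1})$ and $(1-t_{j+1},1-t_j)$. Hence every gap $(\sigma,\sigma')$ satisfies
\begin{equation}\label{eq:gap}
k\sigma'(1-\sigma)=1.
\end{equation}
The set $\Sigma$ is invariant under $u\mapsto1-u$, and $\Sigma\setminus\{0\}$ is invariant under $u\mapsto1/(ku)$.

\begin{de}[Clustering Exponent]
For $u\in[0,1]$, let $u^-\le u\le u^+$ be the nearest points of $\Sigma$ on either side. Let $\tilde u$ be the random variable with values in $\{u^-,u^+\}$ and mean $u$. With $\tilde u$ and $\tilde v$ independent, define
\[
\Psi(u,v):=\E\,(k\tilde u\tilde v-1)_+,\qquad \Phi=\Phi_L(\rho,b):=\Psi(1-\rho,\,1-b\rho).
\]
A \textit{critical rectangle} is a product of gaps $(u^-,u^+)\times(v^-,v^+)$ with $ku^-v^+=ku^+v^-=1$.
\end{de}

\begin{lemma}[Basic Properties of $\Psi$]\label{lem:psi}\leavevmode
\begin{enumerate}
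\item $\Psi$ is continuous and nondecreasing in each variable. For $c>0$, the function $x\mapsto\Psi(1-x,1-cx)$ is convex.
\item Outside the critical rectangles, $\Psi(u,v)=(kuv-1)_+$. On a critical rectangle, $u^-+v^-=1$ and
\[
\Psi(u,v)=\Pr[\tilde u=u^+]\Pr[\tilde v=v^+]\,(ku^+v^+-1)=\frac{k(u-u^-)(v-v^-)}{1-ku^-v^-}>(kuv-1)_+ .
\]
For each $\delta>0$, the excess $\Psi-(kuv-1)_+$ exceeds $\delta$ on only finitely many critical rectangles.
\item $\Psi(u,v)>0$ if and only if $ku^+v^+>1$. This holds whenever $u>\sigma$ and $v>1-\sigma$ for some $\sigma\in\Sigma$.
\end{enumerate}
\end{lemma}

A system whose density lies in a gap always contains a large denser part. No randomness is involved here.

\begin{lemma}[Extraction Lemma]\label{lem:extract}
Let a system have dimension $D$ and density $u\notin\Sigma$, and put $p:=\Pr[\tilde u=u^+]$. Then some subspace $\cw$ satisfies
\[
\dim\cw=pD+O(1),\qquad f(\cw)\ge u^+pD-O(1).
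\]
The implied constants depend only on $k$ and the gap containing $u$.
\end{lemma}

Taking a union bound over the extracted parts, rather than over the original subspace, gives the following estimate.

\begin{lemma}[Dimension Lemma for Systems]\label{lem:dim}
Let $a,a'\ge1$ be integers, let $D:=a+a'$, and let $\cv_1,\dots,\cv_k$ be independent uniform $d$-dimensional subspaces of $\F^D$. For $u,v\in[0,1]$ and $\delta>0$,
\[
\Pr\big[\exists\,\cw:\ \dim\cw=a,\ f(\cw)=ua,\ f^\perp(\cw^\perp)=va'\big]\le q^{-(\Psi(u,v)-\delta)aa'+O(D)}.
\]
The implied constant depends only on $k$ and $\delta$.
\end{lemma}

In particular, a random system has essentially no denser parts than those given by Lemma \ref{lem:extract}.

\begin{lemma}[Subspaces of a Random System]\label{lem:typ}
Let $\cv_1,\dots,\cv_k$ be as in Lemma \ref{lem:dim}, with $D\to\infty$ and $d/D\to s\in(0,1)$. Fix $\epsilon>0$. With high probability, for every $\cw\le\F^D$ there is a function $\chi:\{s^-,s^+\}\to[0,1]$ such that
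\[
\dim\cw=D\,\E\chi(\tilde s),\qquad f(\cw)\le D\,\big(\E[\tilde s\chi(\tilde s)]+\epsilon\big).
\]
\end{lemma}

\section{Main Results}\label{sec:main}
Our first goal is the probability that $k$ random words are clustered. Lemma \ref{lem:dim} will bound it from above. For the lower bound, we plant a center and show that it has few competitors. In this section,
\[
r:=\lfloor\rho\eta\rfloor,\qquad u:=1-\rho,\qquad v:=1-b\rho .
\]

\begin{lemma}[Number of Centers]\label{lem:centers}
Let $E_1,\dots,E_k$ be independent uniform matrices of rank $r$ in $\cm$. Let $\Gamma$ be the number of $Y\in\cm$ with $\rk(E_i-Y)=r$ for all $i$. For every $\epsilon>0$, with high probability
\[
\Gamma\le q^{(\Phi+1-kuv+\epsilon)m\eta}.
\]
\end{lemma}
\begin{proof}
For $Y$ of rank $d$, put
\[
z_i:=\dim(\ker E_i\cap\ker Y),\qquad z_i':=m+\eta-2r-d-z_i.
\]
We call $(d,z_1,\dots,z_k)$ the \textit{profile} of $Y$. We first restrict the profiles that occur, and then count the matrices of each profile.

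Suppose that $Y$ is counted by $\Gamma$. The space $\ker(E_i-Y)$ meets $\ker Y$ in $\ker E_i\cap\ker Y$, and $Y$ maps it into $\im E_i\cap\im Y$. Hence $\dim(\im E_i\cap\im Y)\ge\eta-r-z_i$, and therefore
\[
z_i'\le\dim(\ker E_i^T\cap\ker Y^T).
\]
The kernels of the $E_i$ form a random system in $\F^\eta$ with limiting density $u$. Those of the $E_i^T$ form a random system in $\F^m$ with limiting density $v$. With high probability, both satisfy Lemma \ref{lem:typ} with error $\epsilon/(6k)$, where we may assume $\epsilon<1$. Let $\chi$ and $\chi'$ be the functions that the lemma assigns to $\ker Y$ and $\ker Y^T$. Since $z_i+z_i'$ does not depend on $i$, we have $\sum_iz_iz_i'\le\frac1k(\sum_iz_i)(\sum_iz_i')$. Thus
\begin{equation}\label{eq:prof}
\sum_iz_iz_i'-(\eta-d)(m-d)\le m\eta\Big(\E\big[\chi(\tilde u)\chi'(\tilde v)(k\tilde u\tilde v-1)\big]+\frac\epsilon2\Big)\le\Big(\Phi+\frac\epsilon2\Big)m\eta .
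\end{equation}

Now fix $Y$ of rank $d$. We count the matrices $E$ with $\rk E=\rk(E-Y)=r$ and $\dim(\ker E\cap\ker Y)=z$. The spaces $\ck:=\ker E$ and $\ck':=\ker(E-Y)$ intersect in $\ker E\cap\ker Y$. There are at most $4q^{z(\eta-d-z)}$ choices for this intersection, and then at most $4q^{(\eta-r-z)r}$ choices for each of $\ck$ and $\ck'$. They determine $E$ on $\ck+\ck'$, which leaves at most $q^{m(2r-\eta+z)}$ choices for $E$. By Lemma \ref{lem:count}.2, a uniform matrix of rank $r$ is one of these with probability at most
\[
4^4q^{z(m+\eta-2r-d-z)-(m-r)(\eta-r)}.
\]
There are at most $4q^{m\eta-(\eta-d)(m-d)}$ matrices $Y$ of rank $d$. So for each profile satisfying \eqref{eq:prof}, the expected number of matrices with that profile counted by $\Gamma$ is at most $q^{(\Phi+1-kuv+\epsilon/2+o(1))m\eta}$. There are polynomially many profiles, and Markov's inequality completes the proof.
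\end{proof}

\begin{de}[Planted Tuple]
The \textit{planted tuple} is $\bm C_i:=\bm Y+\bm E_i$ for $1\le i\le k$. Here $\bm Y$ is uniform, and each block of each $\bm E_i$ is a product $GG'$ of uniform matrices of sizes $m\times r$ and $r\times\eta$. All these choices are independent.
\end{de}

The planted tuple is always clustered. Each product $GG'$ has rank $r$ with high probability, and is then uniform among matrices of rank $r$. Consequently $\max_{\bm x}\Pr[\bm E_i=\bm x]=o(1)$. We write $P(X)$ for the probability, under the planted law, of the value taken by a random variable $X$.

\begin{lemma}[Entropy of the Planted Tuple]\label{lem:plant}\leavevmode
\begin{enumerate}
\item $H(\bm C_1,\dots,\bm C_k)\ge(k-\Phi-o(1))N$.
\item Let $X$ be a fixed finite list of linear combinations of the $\bm C_i$. Then $-\log_qP(X)=H(X)+o(N)$ with high probability.
\end{enumerate}
\end{lemma}
\begin{proof}
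1. The blocks are independent, so we may take $\ell=1$. Condition on the event that all $E_i$ have rank $r$. The conditional probability of the observed tuple is $q^{-m\eta}S^{-k}\Gamma$, where $S=q^{(1-uv+o(1))m\eta}$ counts the matrices of rank $r$. By Lemma \ref{lem:centers}, this is at most $q^{-(k-\Phi-o(1))m\eta}$ with high probability. Hence the entropy given this event is at least $(k-\Phi-o(1))m\eta$. The event has probability $1-o(1)$, and conditioning does not increase entropy on average.

2. We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}: if $Z$ is a function of independent inputs and $Z_c$ does not depend on the $c$-th input, then $\operatorname{Var}Z\le\sum_c\E(Z-Z_c)^2$.

Let $\ell=1$, write $E_i=G_iG_i'$, and put $Z:=-\log_qP(X)$. For each column index, one input consists of that column of $Y,G_1',\dots,G_k'$. For each row index, one input consists of that row of $G_1,\dots,G_k$. The $c$-th input affects only one column or one row of the matrices in $X$. Call this part $X_c$ and the remainder $X_{-c}$, and put $Z_c:=-\log_qP(X_{-c})$. Then
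\[
Z-Z_c=-\log_qP(X_c\mid X_{-c})\ge0.
\]
If $X_c$ has $e=O(m)$ entries, this quantity exceeds $e+t$ with probability at most $q^{-t}$. So $\E(Z-Z_c)^2=O(m^2)$ and $\operatorname{Var}Z=O(m^3)$. For general $\ell$, the variance is $O(\ell m^3)=o(N^2)$, and Chebyshev's inequality applies.
\end{proof}

\begin{theorem}[Clustering Probability]\label{th:exp}
Independent uniform words $\bm C_1,\dots,\bm C_k\in\cm^\ell$ are clustered with probability $q^{-(\Phi+o(1))N}$. The event $\Delta(\bm C_1,\dots,\bm C_k)\le k\rho n$ has the same exponent.
\end{theorem}
\begin{proof}
The planted law is supported on clustered tuples. By Lemma \ref{lem:plant}.1, there are at least $q^{(k-\Phi-o(1))N}$ of them. This is the lower bound.

For the upper bound, consider one block $C$, and let $\cv_i\le\F^{\eta+m}$ be the graph of $C_i$. Any given $\eta$-dimensional subspace equals $\cv_i$ with probability at most $q^{-m\eta}\le4/\gb{m+\eta}{\eta}$. So Lemma \ref{lem:dim} applies at the cost of a factor $4^k$. If $\Delta(C)=kx$, the graph $\cw$ of an optimal center has $f(\cw)=\eta-x$ and, by \eqref{eq:dual}, $f^\perp(\cw^\perp)=m-x$. Therefore
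\[
\Pr[\Delta(C)=kx]\le q^{-(\Psi(1-x/\eta,\,1-x/m)-\delta)m\eta+O(m)} .
\]
Let $x_1,\dots,x_\ell$ be the values of $x$ in the $\ell$ independent blocks. There are at most $(k\eta+1)^\ell=q^{o(N)}$ possible sequences. If their average is at most $\rho\eta$, then convexity and monotonicity (Lemma \ref{lem:psi}.1) give
\[
\sum_{j=1}^\ell\Psi(1-x_j/\eta,\,1-x_j/m)\ge\ell\,\Psi(1-\rho,\,1-\rho\eta/m)=\ell(\Phi+o(1)).
\]
Since $\delta>0$ is arbitrary, the theorem follows.
\end{proof}

The convexity in the last step is the reason why $\ell$ plays no role: spreading errors unevenly over the blocks gains nothing in the exponent. We can now find the threshold rate. The second moment arguments in Theorems \ref{th:gen} and \ref{th:lin} follow the pattern of \cite{GMRSW22,MRRSW20}, with Lemma \ref{lem:plant} in place of the method of types.

\begin{theorem}[Threshold for Random General Codes]\label{th:gen}
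Let $\cc$ be a random general code of rate $R$.
\begin{enumerate}
\item If $R<\Phi/(L+1)$, then $\cc$ is $(\rho,L)$-list-decodable with probability $1-q^{-\Omega(N)}$.
\item If $R>\Phi/(L+1)$, then with high probability $\cc$ is not $(\rho,L)$-list-decodable.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By Theorem \ref{th:exp}, the expected number of clustered tuples of distinct codewords is at most $q^{(kR-\Phi+o(1))N}$.

2. Put $\pi:=q^{(R-1)N}$ and fix $0<\epsilon<R-\Phi/k$. The planted tuple is exchangeable, so $H(\bm C_j\mid\bm C_1,\dots,\bm C_{j-1})$ is nonincreasing in $j$. By Lemma \ref{lem:plant}.1, each subtuple of size $j$ therefore has entropy at least $j(1-\Phi/k-o(1))N$.

Let $\ct$ be the set of clustered tuples with distinct entries in which, for every $j$, each subtuple of size $j$ has planted probability at most $q^{-j(1-\Phi/k-\epsilon)N}$. By Lemma \ref{lem:plant}.2, $P(\ct)=1-o(1)$. Let $Z$ be the sum of $P(x)$ over the tuples $x\in\ct$ contained in $\cc$. Then
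\[
\E Z=(1-o(1))\pi^k,\qquad \E Z^2=\pi^{2k}\sum_{x,x'\in\ct}P(x)P(x')\pi^{-j(x,x')},
\]
where $j(x,x')$ counts the common words. For fixed $x$ and $j\ge1$, the tuples $x'\in\ct$ with $j(x,x')=j$ have total probability $O(q^{-j(1-\Phi/k-\epsilon)N})=o(\pi^j)$. Hence $\E Z^2\le(1+o(1))(\E Z)^2$, and $Z>0$ with high probability.
\end{proof}

Let $\rho_L(b)$ be the least $\rho$ with $\Phi_L(\rho,b)=0$. By Theorem \ref{th:gen}, random general codes of some positive rate are $(\rho,L)$-list-decodable with high probability exactly when $\rho<\rho_L(b)$. For $t_j\le1/2$, put $\beta_j:=t_j/(1-t_j)$. Equivalently,
\[
\beta_0=0,\qquad\beta_{j+1}=\frac{1+\beta_j}{L-\beta_j}.
\]
For $L\le2$, this sequence ends at $1$. For $L\ge3$, it increases to $\beta_\infty:=t_\infty/(1-t_\infty)\le1$.

\begin{cor}[The Staircase]\label{cor:stair}
If $\beta_j\le b\le\beta_{j+1}$, then
\[
\rho_L(b)=\max\{1-t_{j+1},\ t_j/b\}.
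\]
If $L\ge3$ and $\beta_\infty\le b\le1$, then $\rho_L(b)$ is the smaller root of $(L+1)(1-\rho)(1-b\rho)=1$.
\end{cor}
\begin{proof}
Let $\mathcal H$ be the set of $(x,y)\in\Sigma^2$ with $k(1-x)(1-y)=1$. By Lemma \ref{lem:psi}.3, $\Phi=0$ if and only if $k(1-\rho^-)(1-(b\rho)^-)\le1$. This holds if and only if some $(x,y)\in\mathcal H$ has $x\le\rho$ and $y\le b\rho$. For the forward direction, take $y=\min\{(b\rho)^-,1-1/k\}$ and use the two symmetries of $\Sigma$. Thus
\[
\rho_L(b)=\min_{(x,y)\in\mathcal H}\max\{x,\,y/b\}.
\]
Let $\beta_j\le b\le\beta_{j+1}$. The point $(1-t_{j+1},t_j)\in\mathcal H$ gives the stated value. Every other point has $x\ge1-t_j$ or $y\ge t_{j+1}$. It does no better, because $t_j/b\le1-t_j$ and $1-t_{j+1}\le t_{j+1}/b$. If $b\ge\beta_\infty$, the line $y=bx$ meets the hyperbola at a point of $[t_\infty,1-t_\infty]^2$. That point belongs to $\mathcal H$ and is optimal.
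\end{proof}

So $\rho_L$ alternates between intervals on which adding rows to the blocks gains nothing and intervals on which it is proportional to $1/b$. It equals the Singleton radius $L/(L+1)$ exactly when $b\le1/L$. For square blocks, $\rho_L(1)=\max\{1/2,\,1-1/\sqrt{L+1}\}$. For $L=4$ we have $\beta_{j+2}=1/(3-\beta_j)$, so the steps begin at
\[
\tfrac14,\ \tfrac13,\ \tfrac4{11},\ \tfrac38,\ \tfrac{11}{29},\ \tfrac8{21},\ \dots\ \longrightarrow\ \tfrac{3-\sqrt5}2 .
\]
These are alternately ratios of Lucas numbers and of Fibonacci numbers.

For linear codes, translates of a list come for free, which changes the denominator from $L+1$ to $L$.

\begin{theorem}[Random Linear Codes]\label{th:lin}
Let $\cc$ be a random linear code of rate $R$.
\begin{enumerate}
\item For every $L$, if $R>\Phi/L$, then with high probability $\cc$ is not $(\rho,L)$-list-decodable.
\item If $L\le2$ and $R<\Phi/L$, then $\cc$ is $(\rho,L)$-list-decodable with probability $1-q^{-\Omega(N)}$.
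\end{enumerate}
\end{theorem}
\begin{proof}
Put $\pi:=q^{\lfloor RN\rfloor-N}$. A given subspace of bounded dimension $j$ lies in $\cc$ with probability between $(1-o(1))\pi^j$ and $\pi^j$.

1. Let $\Lambda_0:=\{\lambda\in\F^k:\sum_i\lambda_i=0\}$. The planted tuple defines a random linear map $X(\lambda):=\sum_i\lambda_i\bm C_i=\sum_i\lambda_i\bm E_i$ on $\Lambda_0$, which is injective with high probability. For $\Lambda\le\Lambda_0$, put $h(\Lambda):=H(X|_\Lambda)$. Since $X$ and $\bm C_k$ determine the tuple, $h(\Lambda_0)\ge(L-\Phi-o(1))N$. We claim that
\[
g(\Lambda):=h(\Lambda)-\frac{\dim\Lambda}{L}\,h(\Lambda_0)\ge0\qquad\text{for all }\Lambda\le\Lambda_0.
\]
The function $g$ is submodular, so a sum of minimizers is a minimizer. The largest minimizer is therefore invariant under permutations of the coordinates. If it contains a nonconstant vector, it contains all differences of unit vectors and equals $\Lambda_0$. Otherwise it is zero or is spanned by $(1,\dots,1)$. We have $g(0)=g(\Lambda_0)=0$, and in the remaining case
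\[
H\Big(\sum_i\bm E_i\Big)\ge H(\bm E_1+\bm E_2)=H(\bm E_1-\bm E_2)\ge h(\Lambda_0)/L.
\]
This proves the claim.

Fix $0<\epsilon<R-\Phi/L$. Let $\ct$ be the set of injective values $x$ of $X$ with
\[
P(x|_\Lambda)\le q^{-(1-\Phi/L-\epsilon)N\dim\Lambda}\qquad\text{for all }\Lambda\le\Lambda_0.
\]
By the claim and Lemma \ref{lem:plant}.2, $P(\ct)=1-o(1)$. Let $Z$ be the sum of $P(x)$ over the $x\in\ct$ with $\im x\le\cc$, so that $\E Z=(1-o(1))\pi^L$.

Fix $x$, and suppose that $\dim(\im x\cap\im x')=j\ge1$. Then there are $O(1)$ possibilities for the $j$-dimensional space $\Lambda=(x')^{-1}(\im x)$ and for $x'|_\Lambda$. Such $x'\in\ct$ therefore have total probability $o(\pi^j)$, and both images lie in $\cc$ with probability at most $\pi^{2L-j}$. Hence $\E Z^2\le(1+o(1))(\E Z)^2$, and $Z>0$ with high probability. In that case $\cc$ contains a translate of a clustered tuple of distinct words.

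2. We may translate a list so that it contains $\bm0$. By Theorem \ref{th:exp}, there are $q^{(L-\Phi+o(1))N}$ clustered tuples ending in $\bm0$. The probability that $\cc$ contains one whose other entries are linearly independent is at most $q^{(LR-\Phi+o(1))N}$. It remains to treat $L=2$ and lists $(\bm0,\bm A,\alpha\bm A)$ with $\alpha\ne0,1$.

In one block, let $\ck_1,\ck_2,\ck_3$ be the kernels of $Y$, $Y-A$ and $Y-\alpha A$. If $x_i\in\ck_i$ and $\sum_ix_i=0$, then $x_2+\alpha x_3\in\ker A$. If moreover $x_2+\alpha x_3=0$, then $x_3\in\ck_2\cap\ck_3\le\ker A$. So these triples form a space of dimension at most $2\dim\ker A$, and $\sum_i\dim\ck_i\le\eta+2\dim\ker A$. This says that $\Delta(0,A,\alpha A)\ge2\rk A$. Consequently $\bm A$ has weight at most $\frac32\rho n$.

For $x,y\in[0,1]$ we have $(3xy-1)_+\le\frac12(3x-1)_+(3y-1)_+$. Indeed, if $3xy>1$, the difference of the two sides is $\frac32(1-x)(1-y)$. Since $\frac13\in\Sigma$, taking expectations gives
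\[
R<\Phi/2\le(1-\tfrac32\rho)_+(1-\tfrac32b\rho)_+ .
\]
By Lemma \ref{lem:count}.3, $\cc$ contains a nonzero word of weight at most $\frac32\rho n$ with probability $q^{-\Omega(N)}$.
\end{proof}

We now ask whether any code can pass the staircase. As a function of $1/b$, the staircase is not concave, which suggests combining two shapes inside each block. We must allow for centers that are not block-diagonal.

\begin{lemma}[Direct Sums]\label{lem:sum}
Let $C_i=\operatorname{diag}(C_i',C_i'')$, where $C_i'$ has $\eta'$ columns and $C_i''$ has $\eta''$ columns. Put $M:=(C_1'-C_k'\mid\dots\mid C_L'-C_k')$. Then $\Delta(C)\ge\rk M+\Delta(C'')$.
\end{lemma}
\begin{proof}
Let $Y$ be an optimal center, and let $\crr$ be the space of tuples $(x_i)$ with $x_i\in\ker(C_i-Y)$ and $\sum_ix_i=0$. Then $\dim\crr\ge L\eta-\Delta(C)$ and $\crr\le\cn(C)=\cn(C')\oplus\cn(C'')$. Since $\dim\cn(C')=L\eta'-\rk M$, the space $\crr'':=\crr\cap\cn(C'')$ satisfies
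\[
\dim\crr''\ge L\eta''-\Delta(C)+\rk M.
\]
Let $\ck_i$ be the $i$-th projection of $\crr''$, and let $\cd:=\sum_i\ck_i$. Then $\sum_i\dim\ck_i-\dim\cd\ge\dim\crr''$. The lower right block $Y''$ of $Y$ agrees with $C_i''$ on $\ck_i$. Take as a center the map that equals $Y''$ on $\cd$ and $C_1''$ on a complement of $\cd$. This gives $\Delta(C'')\le L\eta''-\dim\crr''$.
\end{proof}

\begin{theorem}[Block-Diagonal Codes]\label{th:diag}
Let $L\ge2$ and $1/L<b<b'\le1$, and put $\theta:=(L-1/b)/(L-1/b')$. Then
\[
\rho_L^*(b)\ge(1-\theta)\frac L{L+1}+\theta\rho_L(b').
\]
In particular, $\rho^*_L(b)>\rho_L(b)$ for $1/L<b<1/(L-1)$.
\end{theorem}
\begin{proof}
Put $\eta'':=\lfloor\theta\eta\rfloor$ and $\eta':=\eta-\eta''$. Draw words whose blocks are $\operatorname{diag}(C',C'')$, with $C'$ uniform of size $L\eta'\times\eta'$ and $C''$ uniform of size $(m-L\eta')\times\eta''$. The aspect ratio of $C''$ tends to $b'$.

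Fix a small $\epsilon>0$ and consider $k$ independent such words. In each block, the matrix $M$ of Lemma \ref{lem:sum} is a uniform square matrix of order $L\eta'$. By Lemma \ref{lem:count}.3 and Theorem \ref{th:exp}, there is $c>0$ such that, except with probability $q^{-cN}$,
\[
\sum_{\text{blocks}}\rk M\ge(1-\epsilon)L\eta'\ell,\qquad\sum_{\text{blocks}}\Delta(C'')\ge k(\rho_L(b')-\epsilon)\eta''\ell .
\]
Now draw $\lceil q^{RN}\rceil$ words, with $0<R<c/k$ small enough that they are distinct with high probability. By a union bound, with high probability every $k$ of them satisfy both inequalities. Lemma \ref{lem:sum} gives the first assertion on letting $\epsilon\to0$.

For the second, take $b'=\beta_2=1/(L-1)$. For $b$ between $\beta_1=1/L$ and $\beta_2$, Corollary \ref{cor:stair} gives $\rho_L(b)=\max\{\frac{L-1}L,\frac1{(L+1)b}\}$. As a function of $1/b$, this is convex and not affine, and our lower bound is its chord.
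\end{proof}

For $L=2$ this construction is optimal. To prove it, we first find a center for every triple that satisfies a mild condition. Call a triple of matrices \textit{regular} if, among the combinations $\sum_i\lambda_iC_i$ with $\lambda\ne0$ and $\sum_i\lambda_i=0$, the least rank is attained by a difference $C_i-C_j$.

\begin{lemma}[Center of a Regular Triple]\label{lem:three}
If $\eta\le m$ and $(C_1,C_2,C_3)$ is regular, then some $Y$ satisfies
\[
\rk(C_i-Y)\le\min\Big\{\frac{2\eta}3,\ \frac\eta3+\frac m6\Big\}+1\qquad(i=1,2,3).
\]
\end{lemma}
\begin{proof}
Put $\nu:=(2\eta-m)_+$ and $e_0:=\lfloor\nu/2\rfloor$, so that $\dim\cn(C)\ge\nu$ and $e_0\le\eta/2$. After renumbering, $C_2-C_3$ attains the least rank. Put $c:=\dim\ker(C_2-C_3)$.

We define $Y$ on a growing subspace $\cd\le\F^\eta$, and maintain subspaces $\ck_i\le\cd$ on which $Y=C_i$. The \textit{excess} is $e:=\sum_i\dim\ck_i-\dim\cd$. Initially, $\ck_1=0$, and $\cd=\ck_2=\ck_3$ is a subspace of $\ker(C_2-C_3)$ of dimension $\min\{c,e_0\}$.

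Suppose that $x\in\cn(C)$ has $x_1,x_2$ independent modulo $\cd$. Extend $Y$ by $Yx_1:=C_1x_1$ and $Yx_2:=C_2x_2$. Then also $Yx_3=C_3x_3$, so we may add $x_i$ to $\ck_i$ for each $i$. This raises $\dim\cd$ by two and $e$ by one.

We claim that such a step is possible while $e<e_0$. At that stage $\dim\cd=2e-c$. For $(\alpha_1,\alpha_2)\ne0$, consider the map $x\mapsto\alpha_1x_1+\alpha_2x_2$ on $\cn(C)$. Its kernel consists of the triples $(\alpha_2y,-\alpha_1y,(\alpha_1-\alpha_2)y)$ with
\[
y\in\ker\big(\alpha_2C_1-\alpha_1C_2+(\alpha_1-\alpha_2)C_3\big).
\]
By regularity, this kernel has dimension at most $c$. So the preimage of $\cd$ has dimension at most $2e\le\nu-2$. There are at most $q+1<q^2$ such preimages, and they cannot cover $\cn(C)$. This proves the claim.

Stop when $e=e_0$. Each $\ck_i$ then has dimension at most $e_0\le\lfloor(\eta+e_0)/3\rfloor$. Extend a basis of $\cd$ to $\F^\eta$. Assign each new basis vector to one of the $\ck_i$, and let $Y$ agree with $C_i$ on it. The three dimensions now sum to $\eta+e_0$, and the assignment can make each of them at least $\lfloor(\eta+e_0)/3\rfloor$. Hence $\rk(C_i-Y)\le(2\eta-\nu/2)/3+1$.
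\end{proof}

Some condition is needed in Lemma \ref{lem:three}: three distinct multiples of the identity have $\Delta=2\eta$. A rank argument in the style of Croot, Lev and Pach \cite{CLP17} shows that a large code cannot avoid regular triples.

\begin{lemma}[Existence of Regular Triples]\label{lem:reg}
Every set of more than $1+2^{(m+\eta)\ell}4^{q\eta\ell}$ words contains three distinct words that form a regular triple in every block.
\end{lemma}
\begin{proof}
Translate the set so that it contains $\bm0$. For each other word, choose a nonsingular submatrix of maximum size in every block. The chosen positions coincide on a set $\mathcal A$ of more than $4^{q\eta\ell}$ nonzero words. Write $\bar A_j$ for the chosen submatrix of the $j$-th block of $\bm A\in\mathcal A$, and define
\[
F(\bm A,\bm B):=\prod_{j=1}^\ell\ \prod_{\alpha\in\F\setminus\{0,1\}}\det(\bar A_j-\alpha\bar B_j).
\]
Up to scalars, each determinant is a sum of at most $4^\eta$ products of a minor of $\bar A_j$ and a minor of $\bar B_j$. So the $\mathcal A\times\mathcal A$ matrix $F$ has rank at most $4^{q\eta\ell}<|\mathcal A|$. Its diagonal entries are nonzero, so it is not diagonal. Choose $\bm A\ne\bm B$ with $F(\bm A,\bm B)\ne0$. In every block, $\rk(A_j-\alpha B_j)\ge\rk A_j$ for all $\alpha\ne0,1$. Hence $(A_j,B_j,0)$ is regular.
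\end{proof}

\begin{theorem}[Plotkin Point for List Size Two]\label{th:two}
If $(\rho,2)$-list-decodable codes of rate at least $R>0$ exist for infinitely many $\eta$, then
\begin{equation}\label{eq:conv}
\rho\le\min\Big\{\frac{2(1-R)}3,\ \frac{1-R}3+\frac1{6b}\Big\}.
\end{equation}
Moreover,
\[
\rho_2^*(b)=\min\Big\{\frac23,\ \frac13+\frac1{6b}\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $0<R'<R$. At least $q^{(R-R')N}$ codewords agree on the first $\lfloor R'\eta\rfloor$ columns of every block. Delete these columns. For large $\eta$, the remaining blocks have at most $m$ columns, and Lemma \ref{lem:reg} applies because $m\ell=o(N)$. Apply Lemma \ref{lem:three} in each block of the resulting triple, and restore the common columns to the center. This puts three codewords in a ball of radius
\[
\Big(\min\Big\{\frac{2(1-R')}3,\ \frac{1-R'}3+\frac1{6b}\Big\}+o(1)\Big)n.
\]
Letting $R'\to R$ proves \eqref{eq:conv}, and hence the upper bound on $\rho^*_2(b)$.

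For the lower bound, Corollary \ref{cor:stair} gives $\rho_2(b)=2/3$ for $b\le1/2$, and $\rho_2(1)=1/2$. For $1/2<b<1$, Theorem \ref{th:diag} with $b'=1$ gives $\frac23-\frac16(2-\frac1b)=\frac13+\frac1{6b}$.
\end{proof}

We close with a comparison. In the Hamming metric over a fixed alphabet, the Plotkin point depends on $q$ and is attained by uniformly random codes. Here, for $L=2$, it is independent of both $q$ and $\ell$, and uniformly random codes attain it only when $b\le1/2$ or $b=1$. At $b=2/3$, random general and random linear codes both stop at $1/2$, while the optimum is $7/12$. For square blocks the optimum is $1/2$, which unique decoding already approaches.

\section{Conclusions and Outlook}\label{sec:end}
For a fixed field and growing blocks, we found the threshold rate of random general sum-rank metric codes at every list size and error fraction. Like the capacity, it does not depend on the number of blocks. Its dependence on their shape is governed by the set $\Sigma$. For $L=2$, we also found the threshold rate of random linear codes and the Plotkin point of arbitrary codes.

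Two questions remain for $L\ge3$. The first is whether $\Phi/L$ is the threshold rate of random linear codes; we proved only that the threshold cannot be larger. A proof of equality must control lists with arbitrary affine dependencies. The second is the value of the Plotkin point, for which Theorem \ref{th:diag} and Corollary \ref{cor:stair} give only lower bounds. For $L=2$ it is the concave envelope of the staircase as a function of $1/b$. We do not know whether this holds in general.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Part 1 follows from the product formula for $\gb Dd$ and $\prod_{i\ge1}(1-q^{-i})>1/4$. For part 2, choose the kernel and then an injective map from the quotient; there are between $q^{mr}/4$ and $q^{mr}$ such maps. For part 3, apply part 2 to each of the at most $(\eta+1)^\ell$ sequences of block ranks. Then use that $r(m+\eta-r)$ is concave and increasing for $0\le r\le\min\{m,\eta\}$.
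\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
1. The function $\psi(u,v):=(kuv-1)_+$ is nondecreasing, $k$-Lipschitz and convex in each variable. Its increments in either variable are nondecreasing in the other. If $u\le u'$, we can couple the roundings so that $\tilde u\le\tilde u'$. Hence $\Psi$ inherits the monotonicity, the Lipschitz bound and the property of the increments. It is also convex in each variable, because $\Psi(\cdot,v)$ interpolates the convex function $\E\psi(\cdot,\tilde v)$ linearly across the gaps. For $x,y\ge0$, write
\[
\Psi(u+x,v+y)-\Psi(u,v)=[\Psi(u+x,v+y)-\Psi(u,v+y)]+[\Psi(u,v+y)-\Psi(u,v)].
\]
Both brackets are nondecreasing in $u$ and in $v$. So $\Psi$ is midpoint convex along lines of positive slope, and thus convex along them.

2. If $ku^-v^-\ge1$ or $ku^+v^+\le1$, then $k\tilde u\tilde v-1$ does not change sign, and $\Psi=\psi$. Otherwise $ku^-v^-<1<ku^+v^+$. The point $1/(kv^+)\in\Sigma$ is less than $u^+$, hence at most $u^-$. Thus $ku^-v^+\ge1$. The point $1/(ku^-)\in\Sigma$ is greater than $v^-$, hence at least $v^+$. Thus $ku^-v^+=1$, and by symmetry $ku^+v^-=1$. So $(u,v)$ lies in a critical rectangle.

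On a critical rectangle, \eqref{eq:gap} gives $v^-=1-u^-$. Only the outcome $(u^+,v^+)$ contributes to $\Psi$, which gives the first formula. The second follows from
\[
ku^+v^+-1=kv^+(u^+-u^-),\qquad v^+-v^-=v^+(1-ku^-v^-).
\]
The inequality is strict because $k\tilde u\tilde v-1$ takes both signs. Finally, $\Psi-\psi\le k(u^+-u^-)+k(v^+-v^-)$. Either side of a critical rectangle determines the other, and the gaps have total length at most $1$. This gives the last assertion.

3. The equivalence is immediate. Let $u>\sigma$ and $v>1-\sigma$. If $k\sigma(1-\sigma)\ge1$, then $kuv>1$. Otherwise $\sigma$ is the left end of a gap $(\sigma,\sigma')$, and $ku^+v^+>k\sigma'(1-\sigma)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extract}]
We prove the following by induction on $j$, for all systems, with constants depending on $j$ and $k$.

\medskip\noindent
$(\ast_j)$\quad If $0\le w\le D$ and $f(\cv)\ge t_jD+(t_{j+1}-t_j)w$, then some $\cw$ has $\dim\cw=w+O(1)$ and $f(\cw)\ge t_{j+1}w-O(1)$.
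\medskip

It suffices to obtain $\dim\cw\le w+O(1)$, since $\cw$ can be enlarged. Put $F:=\sum_i\dim\cv_i=kf(\cv)$. For $j=0$ we have $F\ge w$. Choose subspaces of the $\cv_i$ of total dimension $\lfloor w\rfloor$ and take their sum.

Let $j\ge1$, and put $w':=(kt_{j+1}-1)w=kt_jt_{j+1}w$. Since $D\ge w$ and $kt_j\ge1$, the hypothesis gives $F\ge kt_{j+1}w$ and $F-D\ge w'$. Choose a subspace $\cv'$ of dimension $F-D$ in
\[
\Big\{(x_i)\in\prod_i\cv_i:\ \sum_ix_i=0\Big\}.
\]
The subspaces $\cv_i':=\{x\in\cv':x_i=0\}$ make it a system, whose function $f'$ satisfies $f'(\cv')\ge F-D-F/k$. We claim that some $\cw'\le\cv'$ has
\[
\dim\cw'=w'+O(1),\qquad f'(\cw')\ge t_{j-1}w'-O(1).
\]
For $j=1$, any subspace of dimension $\lfloor w'\rfloor$ works. For $j\ge2$, the recursion gives $t_{i+1}-t_i=kt_it_{i+1}(t_i-t_{i-1})$ for $i\ge1$, and so
\[
f'(\cv')-t_{j-2}(F-D)\ge\frac{f(\cv)-t_jD}{kt_{j-1}t_j}\ge\frac{(t_{j+1}-t_j)w}{kt_{j-1}t_j}=(t_{j-1}-t_{j-2})w'.
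\]
The claim now follows from $(\ast_{j-2})$.

The projections of $\cw'$ to the $\cv_i$ have total dimension
\[
k\dim\cw'-kf'(\cw')\le k(1-t_{j-1})w'+O(1)=kt_{j+1}w+O(1).
\]
Enlarge them if necessary to subspaces $\cw_i\le\cv_i$ of total dimension $kt_{j+1}w+O(1)$, and put $\cw:=\sum_i\cw_i$. Then $f(\cw)\ge t_{j+1}w-O(1)$. The kernel of the sum map $\prod_i\cw_i\to\cw$ contains $\cw'$, so $\dim\cw\le kt_{j+1}w-w'+O(1)=w+O(1)$. This proves $(\ast_j)$.

Taking $w=pD$ proves the lemma for the gaps $(t_j,t_{j+1})$. For a gap $(1-t_{j+1},1-t_j)$, apply this to the system of annihilators, which has density $1-u$. We obtain $\cw^\perp$ of dimension $(1-p)D+O(1)$ with $f^\perp(\cw^\perp)\ge(1-u^-)(1-p)D-O(1)$. By \eqref{eq:dual},
\[
f(\cw)\ge uD-u^-(1-p)D-O(1)=u^+pD-O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dim}]
By \eqref{eq:dual}, the event is empty unless $d=ua+(1-v)a'$, which we assume. We begin with a union bound over flags $\cw_1\le\cw_2\le\F^D$ whose successive quotients have dimensions $(n_1,n_2,n_3)=(a_1,g,a_2)$. There are at most $16q^{a_1g+ga_2+a_1a_2}$ such flags.

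Fix a flag. For a $d$-dimensional subspace $\cu$, put
\[
z:=\dim(\cu\cap\cw_1),\qquad z':=\dim(\cu^\perp\cap\cw_2^\perp),\qquad y:=d-a_2-z+z'.
\]
The subspaces that $\cu$ induces in the three quotients have dimensions $(d_1,d_2,d_3)=(z,y,a_2-z')$. Choosing these and then lifting them shows that
\[
\prod_s\gb{n_s}{d_s}\cdot q^{\sum_{s<t}d_t(n_s-d_s)}
\]
subspaces have these dimensions. So a uniform $\cu$ has given values $z,z'$ with probability at most $64q^{-Q(z,z')}$, where
\[
Q(z,z'):=\sum_{s<t}d_s(n_t-d_t)=z(g-y)+zz'+yz'.
\]
The quadratic part of $Q$ is $z^2-zz'+z'^2$, so $Q$ is convex. Its partial derivatives are $g-y+z$ and $y+z'$.

Let $z_*,z_*'\in[0,D]$ be real numbers whose associated value $y_*$ lies in $[0,g]$. Both derivatives are nonnegative and $O(D)$ at this point. If
\begin{equation}\label{eq:flag}
f(\cw_1)\ge z_*-O(1),\qquad f^\perp(\cw_2^\perp)\ge z_*'-O(1),
\end{equation}
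then the tangent plane inequality shows that the values $z_i,z_i'$ of the $\cv_i$ satisfy $\sum_iQ(z_i,z_i')\ge kQ(z_*,z_*')-O(D)$. These values have at most $(D+1)^{2k}$ possibilities. So some flag satisfies \eqref{eq:flag} with probability at most
\begin{equation}\label{eq:flagbound}
q^{a_1g+ga_2+a_1a_2-kQ(z_*,z_*')+O(D)}.
\end{equation}
The same bound holds if $a_1,g,a_2$ are real numbers and the dimensions of the flag are within $O(1)$ of them, because this changes each exponent by $O(D)$.

Suppose that $\cw$ is as in the lemma. First take $\cw_1=\cw_2=\cw$, with $z_*=ua$, $z_*'=va'$ and $g=y_*=0$. Then \eqref{eq:flagbound} is $q^{-(kuv-1)aa'+O(D)}$. By Lemma \ref{lem:psi}.2, this and the trivial bound $1$ prove the lemma outside finitely many critical rectangles, which depend only on $k$ and $\delta$.

Let $(u,v)$ lie in one of those rectangles, and put $p:=\Pr[\tilde u=u^+]$ and $p':=\Pr[\tilde v=v^+]$. Apply Lemma \ref{lem:extract} to the systems $(\cw;\cw\cap\cv_i)$ and $(\cw^\perp;\cw^\perp\cap\cv_i^\perp)$. This gives $\cw_1\le\cw$ and $\cw_2^\perp\le\cw^\perp$ satisfying \eqref{eq:flag} with
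\[
a_1=pa,\qquad a_2=p'a',\qquad z_*=u^+a_1,\qquad z_*'=v^+a_2 .
\]
Since $u^-+v^-=1$, we have
\[
y_*=u^-(1-p)a+(1-v^-)(1-p')a'=u^-g,\qquad g-y_*=v^-g.
\]
Using $ku^+v^-=ku^-v^+=1$, we obtain $kQ(z_*,z_*')=a_1g+ga_2+ku^+v^+a_1a_2$. The exponent in \eqref{eq:flagbound} is therefore
\[
-pp'(ku^+v^+-1)aa'+O(D)=-\Psi(u,v)aa'+O(D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typ}]
We first show that, with high probability, every $\cw$ and both $\sigma\in\{s^-,s^+\}$ satisfy
\begin{equation}\label{eq:poly}
f(\cw)\le\sigma\dim\cw+(s-\sigma)_+D+\epsilon D.
\end{equation}
Suppose that $\cw$ violates \eqref{eq:poly}, and put $a:=\dim\cw$ and $a':=D-a$. Then $f(\cw)-\sigma a>\epsilon D$. For large $D$, \eqref{eq:dual} gives
\[
f^\perp(\cw^\perp)-(1-\sigma)a'=f(\cw)-\sigma a+\sigma D-d>\epsilon D/2 .
\]
Hence $a,a'\ge\epsilon D/2$, and in the notation of Lemma \ref{lem:dim} we have $u\ge\sigma+\epsilon/2$ and $v\ge1-\sigma+\epsilon/2$. By Lemma \ref{lem:psi}, $\Psi(u,v)$ is bounded below by a positive constant. Lemma \ref{lem:dim}, summed over the polynomially many values of $a$ and $f(\cw)$, bounds the probability of a violation by $q^{-\Omega(D^2)}$.

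Now put $x:=\dim\cw/D$ and $p:=\Pr[\tilde s=s^+]$. If $x\le p$, let $\chi(s^+):=x/p$ and let $\chi$ vanish elsewhere. Then $\E[\tilde s\chi(\tilde s)]=s^+x$. If $x>p$, let $\chi(s^+):=1$ and $\chi(s^-):=(x-p)/(1-p)$. Then $\E[\tilde s\chi(\tilde s)]=s^-x+s-s^-$. In both cases $\E\chi(\tilde s)=x$, and \eqref{eq:poly} is the required inequality.
\end{proof}

\end{document}
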